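# What Rényi's entropy knows about gaps: Reconstruction of non-resonant Cantor measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the geometry of a multifractal is encoded in its renormalized Rényi entropies, the finite parts introduced by Jizba and Arimitsu. We treat Cantor measures, i.e., self-similar measures on the line generated by increasing similarities with disjoint first-level intervals. Suppose that the two outermost pieces are non-resonant, meaning that their (probability, ratio) pairs have no common power. We prove that every Cantor measure with the same generalized dimensions and renormalized entropies at the orders $2,3,\dots$ is a similar copy of a segment of the given one, and we find the exact condition on that segment. For almost all probabilities and ratios, and for all gaps, it is a translate or a mirror image. Examples show that neither non-resonance nor the passage to segments can be dropped in general. The proof continues the entropy to negative orders. Along the real axis this continuation meets a natural boundary exactly when the logarithms of the two outermost probabilities are incommensurable.

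## I. Introduction

Rényi's entropies are blind to labels. For a finite distribution they determine the list of probabilities, but not which outcome carries which [1,2]. For a density on the line they survive every measure-preserving rearrangement. Multifractals seem at first no different. The generalized dimensions of a self-similar measure with separated pieces depend on the probabilities and contraction ratios, but neither on the order of the pieces nor on the gaps between them [3]. Work on the inverse problem accordingly aims at the multipliers of a cascade [4,5] or, under the name of multifractal rigidity, at a potential [6,7].

Jizba and Arimitsu [1], following Rényi [8], attach to a multifractal a second function of the order. They subtract the divergent part from the entropy of a fine mesh and keep the finite remainder. In the same paper they give a reconstruction theorem for discrete distributions. They remark that its proof does not readily extend to multifractals, and they expect all real orders to be needed there. Together these two themes raise the question studied here: *which multifractals have the same renormalized Rényi entropies?*

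The finite part is essentially the logarithm of the prefactor in the scaling law of the partition function, and hence a kind of lacunarity [9]. Such prefactors have been obtained by renewal theory [10–12] and by Mellin transforms in the scale [13]. At order zero one gets the Minkowski content, which sees the gaps only through a single sum [14]. As far as we know, the prefactor has been studied one order at a time, and no inverse theorem for it is available. We show that its dependence on the order typically fixes every gap and the position of every piece.

In Section II we introduce Cantor measures and write their renormalized entropy as a double integral. In Section III we continue this integral to complex orders and locate a natural boundary (Theorem 1). The boundary can nevertheless be crossed, by the classical device of Borel series [15].

In Section IV we read the distribution function of the measure from the residues lying beyond it. This gives the reconstruction theorem for non-resonant Cantor measures (Theorem 2) and, under an explicit generic condition, uniqueness up to isometry (Theorem 3). The competing Cantor measure is arbitrary in both theorems and may have any number of pieces. Section V lists what remains open, and three appendices contain the more technical steps.

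## II. Renormalized Rényi's entropy of Cantor measures

### A. Cantor measures

Let $f_i(x)=r_ix+b_i$, $i=1,\dots,m$, with $m\ge2$ and $0<r_i<1$. Let $p_i>0$ and $\sum p_i=1$. Consider the probability measure $\mu=\sum p_i\,\mu\circ f_i^{-1}$, with support $K$ and convex hull $[x_-,x_+]$.

We call $\mu$ a *Cantor measure* if the closed intervals $f_i[x_-,x_+]$ are disjoint. We number them from left to right and write $g_i>0$ for the gap between the $i$th and the next. Such a measure has no atoms, and $K$ has zero length. For a word $w$ the symbols $f_w,p_w,r_w$ denote the usual compositions and products, and the sets $f_wK$ are the *cylinders*.

We define $s(\alpha)$ and $\chi(\alpha)$ by

$$\sum_i\pi_i=1,\qquad \pi_i=p_i^{\alpha}r_i^{s(\alpha)},\qquad \chi(\alpha)=-\sum_i\pi_i\ln r_i .\tag{2.1}$$

The mass exponent is $\tau=-s$, and the generalized dimensions are $\tau(\alpha)/(\alpha-1)$. The *zooming measure* $\mu_\alpha$ is the Cantor measure with the same maps and with probabilities $\pi_i$.

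### B. The finite part

Let $\mathcal P_l=\{\mu[kl,(k+1)l)\}_k$ and $Z_\alpha(l)=\sum_k\mu[kl,(k+1)l)^\alpha$. The renormalized entropy of [1, Section IV A] is the limit, as $l\to0$, of

$$\mathcal I_\alpha(\mathcal P_l)+\frac{\tau}{\alpha-1}\log_2l=\frac1{1-\alpha}\log_2\big(l^{-\tau}Z_\alpha(l)\big).$$

We need only $\alpha>1$. In Appendix A we check that $l^{-\tau}Z_\alpha(l)$ stays between positive constants for small $l$, and that it converges if some $\ln r_i/\ln r_j$ is irrational. Otherwise it may oscillate, but its logarithmic mean always exists. We therefore put

$$\mathcal I_\alpha(\mu)=\frac{\log_2C(\alpha)}{1-\alpha},\qquad C(\alpha)=\lim_{T\to\infty}\frac1T\int_0^Te^{\tau t}Z_\alpha(e^{-t})\,dt .\tag{2.2}$$

This agrees with the definition of [1] whenever the latter limit exists.

Let $X:(0,1)\to K$ be the inverse of the distribution function of $\mu$. It increases purely by jumps, and its jumps are the gaps of $K$. Let $D$ be the set of pairs $u<v$ for which $X(u)$ and $X(v)$ lie in different pieces $f_iK$. Appendix A gives

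$$C(\alpha)=\frac{\alpha(\alpha-1)}{s(s-1)}\,R(\alpha),\qquad R(\alpha)=\frac{E(\alpha,s(\alpha))}{\chi(\alpha)},\tag{2.3}$$

where

$$E(\alpha,s)=\iint_D(v-u)^{\alpha-2}\,\big(X(v)-X(u)\big)^{s}\,du\,dv .\tag{2.4}$$

Quantities belonging to a second Cantor measure $\tilde\mu$ will carry a tilde. We call $\mu$ and $\tilde\mu$ *Rényi equivalent* if

$$\tau(\alpha)=\tilde\tau(\alpha)\quad\text{and}\quad\mathcal I_\alpha(\mu)=\mathcal I_\alpha(\tilde\mu)\qquad\text{for }\alpha=2,3,\dots$$

This is the case, in particular, if $\mathcal I_\alpha(\mathcal P_l)-\mathcal I_\alpha(\tilde{\mathcal P}_l)\to0$ at each of these orders.

### C. Segments

A *segment* of $\mu$ is a conditional measure $\mu(\cdot|J)$, where $J$ is an interval with endpoints outside $K$ and $\mu(J)>0$. The set $J\cap K$ is a finite disjoint union of cylinders $f_wK$, $w\in S$.

Suppose that $\tilde\mu$ is the image of $\mu(\cdot|J)$ under a similarity $x\mapsto\pm\rho x+b$ of ratio $\rho>0$. Let $\bar Z_\alpha$ denote the partition function averaged over the position of the mesh. By Appendix A it may replace $Z_\alpha$ in (2.2). A small box meets the image of at most one cylinder $f_wK$, $w\in S$. For small $l$ the averaged partition function of $\tilde\mu$ therefore equals

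$$\mu(J)^{-\alpha}\sum_{w\in S}p_w^\alpha\,\bar Z_\alpha\big(l/(\rho r_w)\big).$$

Consequently

$$\tilde\tau=\tau,\qquad \tilde C(\alpha)=C(\alpha)\,\frac{\mu_\alpha(J)}{\mu(J)^\alpha\rho^{\tau(\alpha)}} .\tag{2.5}$$

In particular, translations and reflections change neither $\tau$ nor $C$.

## III. Rényi's entropy at complex orders

### A. From integer to complex orders

Put $a_i=\ln p_i/\ln r_i$, and let $a_-$ and $a_+$ be the smallest and largest of these numbers. The substitution $\alpha=-\omega$, $s=a_+\omega+\varphi$ turns (2.1) into

$$\sum_iq_i^{\omega}r_i^{\varphi}=1,\qquad q_i=r_i^{a_+-a_i}\le1 .$$

Regard the numbers $q_i^\omega$ with $q_i<1$ as independent small variables. When they vanish, the equation has a unique real root $\varphi$, which is simple. By the implicit function theorem, $\varphi$ and $1/\chi$ are convergent real power series in these variables. Hence there is $\omega_0\ge2$ such that, for $\operatorname{Re}\omega>\omega_0$,

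$$s(-\omega)=a_+\omega+O(1),\qquad \frac{g_i^{\,s(-\omega)}}{\chi(-\omega)}=\sum_\nu c_{i\nu}\,\big(g_i^{a_+}q^\nu\big)^{\omega},\qquad c_{i0}>0 .\tag{3.1}$$

The series converges absolutely, and $q^\nu$ runs over the monomials in those $q_i$ which are smaller than $1$.

The same argument with $a_-$ gives $s(\alpha)=-a_-\alpha+O(1)$ and $1/\chi=O(1)$ for $\operatorname{Re}\alpha>\omega_0$, after enlarging $\omega_0$. The implicit function theorem also applies along the real axis. Thus, for some $\varepsilon>0$, the functions $s$ and $1/\chi$ are holomorphic in

$$\Omega=\{|\operatorname{Re}\alpha|>\omega_0\}\cup\{|\operatorname{Im}\alpha|<\varepsilon\}.$$

When two measures are compared we use a common $\Omega$.

On $D$ the difference $X(v)-X(u)$ lies between positive constants, so $|R(\alpha)|\le e^{c\operatorname{Re}\alpha}$ for $\operatorname{Re}\alpha>\omega_0$. By Blaschke's condition, a bounded holomorphic function in a right half-plane which vanishes at all large integers is zero. For Rényi equivalent measures we have $a_-=\tilde a_-$, so this applies first to $s-\tilde s$ and then to $e^{-c\alpha}(R-\tilde R)$. We obtain

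$$s=\tilde s\ \text{ in }\Omega,\qquad R=\tilde R\ \text{ in }\Omega\cap\{\operatorname{Re}\alpha>1\}.\tag{3.2}$$

### B. Continuation to negative orders

The singularities of (2.4) come from pairs $u,v$ which straddle a gap. They are governed by the two ends of the measure, which we describe by

$$\xi(u)=x_+-X(1-u),\qquad \eta(v)=X(v)-x_- .$$

These functions satisfy $\xi(p_mu)=r_m\xi(u)$ and $\eta(p_1v)=r_1\eta(v)$, and we extend them to $(0,\infty)$ by these relations. Put

$$\beta=\frac{\ln r_m}{\ln p_m},\qquad\gamma=\frac{\ln r_1}{\ln p_1},\qquad\Lambda=\frac{2\pi}{\ln p_m}\mathbb Z,\qquad\Lambda'=\frac{2\pi}{\ln p_1}\mathbb Z .$$

Reflecting $\mu$ interchanges $(\xi,\beta,\Lambda)$ and $(\eta,\gamma,\Lambda')$. We call $\mu$ *commensurate* if $\ln p_1/\ln p_m$ is rational.

The functions $u^{-\beta}\xi(u)$ and $v^{-\gamma}\eta(v)$ are log-periodic. For integers $j,k\ge0$ we thus have Fourier expansions

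$$\xi(u)^j=\sum_{z\in j\beta+\mathrm i\Lambda}F_j(z)\,u^z,\qquad \eta(v)^k=\sum_{z'\in k\gamma+\mathrm i\Lambda'}G_k(z')\,v^{z'} .$$

One fact about such coefficients will be used repeatedly. Suppose that $\phi$ increases purely by jumps $\Delta\phi(u)$, and that $\phi(e^hu)=e^{hx}\phi(u)$ with $h,x>0$. Integration by parts over one period gives, for $z\in x+(2\pi\mathrm i/h)\mathbb Z$,

$$z\cdot(\text{coefficient of }u^z\text{ in }\phi)=\frac1h\sum_{1\le u<e^h}\Delta\phi(u)\,u^{-z}.\tag{3.3}$$

The right side is *almost periodic* in $\theta=\operatorname{Im}z$, by which we mean an absolutely convergent sum $\sum c_ne^{\mathrm i\kappa_n\theta}$ with real $\kappa_n$. In particular, $zF_j(z)$ and $z'G_k(z')$ are almost periodic and bounded.

On the two sides of the $i$th gap the measure is described by

$$\xi_i(u)=r_i\,\xi(u/p_i),\qquad \eta_i(v)=r_{i+1}\,\eta(v/p_{i+1}).$$

In Appendix B we obtain the absolutely convergent expansion

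$$(\xi_i^j*\eta_i^k)(t)\equiv\int_0^t\xi_i(u)^j\eta_i(t-u)^k\,du=\sum_\omega M_{ijk}(\omega)\,t^{1+\omega},\tag{3.4}$$

where, with $\mathrm B$ denoting Euler's beta function,

$$M_{ijk}(\omega)=r_i^jr_{i+1}^k\sum_{z+z'=\omega}\mathrm B(z+1,z'+1)\,p_i^{-z}p_{i+1}^{-z'}F_j(z)G_k(z').\tag{3.5}$$

An empty sum is zero.

It is also shown there that $R$ extends to $\Omega$ with the vertical lines $\operatorname{Re}\alpha=-j\beta-k\gamma$ removed. Near such a line, $R$ is a holomorphic function plus a series of simple fractions with absolutely summable coefficients. The poles may be dense on the line. Their residues, defined by $\operatorname{res}_{\alpha_0}R=\lim_{\delta\downarrow0}\delta R(\alpha_0+\delta)$, are

$$\operatorname{res}_{-\omega}R=\frac1\chi\sum_{j,k}\frac{[s]_{j+k}}{j!\,k!}\sum_{i=1}^{m-1}g_i^{\,s-j-k}M_{ijk}(\omega).\tag{3.6}$$

Here $[s]_n=s(s-1)\cdots(s-n+1)$, and $s,\chi$ are evaluated at $-\omega$. Only the finitely many pairs with $j\beta+k\gamma=\operatorname{Re}\omega$ contribute. Finally, Appendix B carries the equality (3.2) across all the lines, which gives the following.

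**Continuation principle.** *For Rényi equivalent Cantor measures, $R$ and $\tilde R$ have the same residue at every point of $\Omega$.*

### C. A natural boundary

**Theorem 1.** *Let $\mu$ be a Cantor measure and put $\alpha_*=-\beta-\gamma$. The function $C(\alpha)=2^{(1-\alpha)\mathcal I_\alpha(\mu)}$ continues meromorphically to a neighbourhood of $(\alpha_*,\infty)$. If $\mu$ is commensurate, it continues meromorphically to a neighbourhood of the whole real axis. Otherwise a vertical segment through $\alpha_*$ is a natural boundary.*

By (2.3) we may consider $R$ in place of $C$. To the right of $\alpha_*$ only terms with $j=0$ or $k=0$ have poles, and these are isolated. In the commensurate case $\Lambda+\Lambda'$ is a lattice, so all poles are isolated. This proves the first two assertions.

Now let $\mu$ be incommensurate. Take $z=\beta+\mathrm i\theta$ and $z'=\gamma+\mathrm i\theta'$, with nonzero $\theta\in\Lambda$ and $\theta'\in\Lambda'$ and with $\theta+\theta'$ small. Then $\theta+\theta'\notin\Lambda\cup\Lambda'$, so at $\omega=z+z'$ only $j=k=1$ contributes to (3.6). The residue is the nonzero number $\mathrm B(z+1,z'+1)/(zz')$ times

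$$\Psi=\frac{s(s-1)}{\chi}\;zF_1(z)\;z'G_1(z')\sum_ig_i^{\,s-2}r_ir_{i+1}p_i^{-z}p_{i+1}^{-z'} .$$

By (3.3), $\Psi$ is a continuous function of $\theta+\theta'$ and of countably many phases $e^{\mathrm i\kappa\theta}$, $e^{\mathrm i\kappa\theta'}$. These quantities map $\Lambda\times\Lambda'$ homomorphically into $\mathbb R\times\mathbb T^{\mathbb N}$. Let $\mathcal G$ be the closure of the image.

We have $s(\alpha_*)>1$, because $p_m^{\alpha_*}r_m=p_m^{-\gamma}>1$. Hence $\Psi>0$ at the identity of $\mathcal G$, and $\Psi\neq0$ nearby.

The projection $\mathcal G\to\mathbb R$ is a closed map with dense image. It is therefore a quotient homomorphism, and so it is open. It follows that the values $\theta+\theta'$ with $\Psi\ne0$ are dense in an interval around zero. They remain dense when the discrete set $\Lambda\cup\Lambda'$ is discarded. Thus $R$ has nonzero residues on a dense subset of a segment through $\alpha_*$, which proves the theorem. ∎

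### D. Residues far to the left

For $\operatorname{Re}\omega>\omega_0$ we rewrite (3.6) as

$$\omega(\omega+1)\operatorname{res}_{-\omega}R=\sum_{j,k}[s]_{j+k}H_{jk}(\omega),\qquad H_{jk}(\omega)=\frac{\omega(\omega+1)}{j!\,k!\,\chi}\sum_ig_i^{\,s-j-k}M_{ijk}(\omega).\tag{3.7}$$

The function $H_{jk}$ vanishes off the line $\operatorname{Re}\omega=j\beta+k\gamma$. On that line the factors $g_i^s/\chi$ are almost periodic in $\theta=\operatorname{Im}\omega$, by (3.1). We record three properties.

(a) *$H_{j0}$ vanishes unless $\theta\in\Lambda$, and it is almost periodic on $\Lambda$. The same holds for $H_{0k}$ and $\Lambda'$.* This follows from (3.3), since $\mathrm B(\omega+1,1)=1/(\omega+1)$.

(b) *If $\mu$ is commensurate and $j,k\ge1$, then $H_{jk}$ vanishes unless $\theta\in\Lambda+\Lambda'$, and it is almost periodic on this lattice.* Indeed, the derivative of (3.4) is the distribution function of the purely atomic measure $d\xi_i^j*d\eta_i^k$. Its coefficients are $(\omega+1)M_{ijk}(\omega)$, and (3.3) applies with a common period $h$.

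(c) *If $\mu$ is incommensurate and $j,k\ge1$, then $H_{jk}$ is bounded and tends to zero as $|\theta|\to\infty$.* Here (3.5) has at most one term, and

$$\omega(\omega+1)\,\mathrm B(z+1,z'+1)=zz'\,\mathrm B(z,z').$$

The factors $zF_j(z)$ and $z'G_k(z')$ are bounded, while $\mathrm B(z,z')$ is bounded and tends to zero by (B.1).

In particular every $H_{jk}$ is bounded. On the other hand, (3.1) gives $[s]_n\sim(a_+\omega)^n$ as $\theta\to\infty$. This difference in growth will separate the terms of (3.7).

## IV. Reconstruction theorem

### A. Statement

We call a Cantor measure *resonant* if $p_1^k=p_m^n$ and $r_1^k=r_m^n$ for some positive integers $k,n$. Equivalently, it is commensurate and $\beta=\gamma$. A measure is thus non-resonant as soon as the Hölder exponents at its two endpoints differ.

**Theorem 2.** *Let $\mu$ be a non-resonant Cantor measure and let $\tilde\mu$ be any Cantor measure. They are Rényi equivalent if and only if $\tilde\mu$ is the image of a segment $\mu(\cdot|J)$ under a similarity whose ratio $\rho$ satisfies*

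$$\mu_\alpha(J)=\mu(J)^\alpha\rho^{\tau(\alpha)}\qquad\text{for all real }\alpha.\tag{4.1}$$

Usually this leaves no freedom at all.

**Theorem 3.** *Let $\mu$ be a Cantor measure with $(p_1,r_1)\ne(p_m,r_m)$ and $a_-<a_+$. Suppose that the distinct vectors among $(\ln p_i,\ln r_i)$ are linearly independent over $\mathbb Q$. Then every Cantor measure which is Rényi equivalent to $\mu$ is a translate of $\mu$ or of its mirror image.*

The condition $a_-<a_+$ says that $\mu$ is a genuine multifractal. The hypotheses of Theorem 3 hold for almost all probabilities and ratios, and they do not restrict the gaps. They also hold, for instance, for three pieces of equal length with probabilities $\frac12,\frac13,\frac16$.

By (2.5), the condition in Theorem 2 is sufficient. Conversely, if a Rényi equivalent measure is similar to a segment, then (2.5) and (3.2) give (4.1) for $\alpha>1$, and hence for all real $\alpha$ by analyticity. It remains to produce the segment, which we do in the next two subsections. Theorem 3 is deduced in Appendix C.

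### B. The graph hidden in the residues

Fix a lattice $\Theta=(2\pi/h)\mathbb Z\subset\Lambda$. By a *dilate* of $\xi$ we mean a function $\zeta(u)=c\,\xi(c'u)$ with $c,c'>0$. Let $\sigma[\zeta]$ be the image of the normalized measure $du/u$ on $[p_m,1]$ under

$$u\longmapsto(x,y)=\big(\ln u \bmod h,\ u^{-\beta}\zeta(u)\big).$$

It is carried by the graph of $\zeta$, wrapped around a cylinder. For $\omega=N\beta+\mathrm i\theta$ with $\theta\in\Theta$, its moments are

$$\int y^Ne^{-\mathrm i\theta x}\,d\sigma[\zeta]=c^N(c')^{\omega}F_N(\omega).$$

Inserting (3.1) and (3.5) into (3.7), we therefore find, for $N\beta>\omega_0$,

$$H_{N0}(\omega)=\frac{\omega}{N!}\int y^Ne^{-\mathrm i\theta x}\,d\Sigma,\tag{4.2}$$

where

$$\Sigma=\sum_{i,\nu}c_{i\nu}\,\sigma[\zeta_{i\nu}],\qquad\zeta_{i\nu}(u)=\frac{r_i}{g_i}\,\xi\!\left(\frac{g_i^{a_+}q^\nu}{p_i}\,u\right).$$

The coefficients $c_{i\nu}$ may have either sign, but no cancellation occurs at the top of the cylinder. To see this, let $Y_{i\nu}$ be the greatest height $y$ on the support of $\sigma[\zeta_{i\nu}]$. Then $Y_{i\nu}=Y_{i0}(q^\nu)^\beta$. Only finitely many terms reach above any given positive height, and the greatest height $Y$ is attained only by terms with $\nu=0$. Hence, for small $\delta>0$,

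$$\Sigma=\sum_{i:\,Y_{i0}=Y}c_{i0}\,\sigma[\zeta_{i0}]\qquad\text{on the band }y>Y-\delta .\tag{4.3}$$

All coefficients here are positive, and so $\Sigma\ne0$.

If $N_0\beta>\omega_0$, the absolute convergence of (3.1) makes $y^{N_0}\Sigma$ a finite signed measure of bounded support. By the Stone–Weierstrass theorem, *the numbers (4.2) for all large $N$ and all $\theta\in\Theta$ determine $\Sigma$.*

### C. Proof of Theorem 2

Let $\mu$ be non-resonant and Rényi equivalent to $\tilde\mu$. By the continuation principle, the right sides of (3.7) for the two measures coincide. We are free to reflect either measure.

We always choose $\Theta\subset\Lambda$ so that each of $\Lambda',\tilde\Lambda,\tilde\Lambda'$ either contains $\Theta$ or meets it only at zero. For this it is enough to intersect $\Lambda$ with those of the three lattices which are commensurable with it. We work at

$$\omega=N\beta+\mathrm i\theta,\qquad N\beta>\omega_0,\qquad 0\ne\theta\in\Theta .$$

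Recall that an almost periodic function which tends to zero along a lattice vanishes on the whole lattice, since the lattice contains arbitrarily large almost periods.

*Step 1: $\tilde\mu$ is non-resonant.* If $\mu$ is incommensurate, then so is $\tilde\mu$ by Theorem 1. Let then $\mu$ be commensurate, so that $\beta\ne\gamma$, and suppose that $\tilde\mu$ is resonant. After reflecting $\mu$ if necessary, we have $\beta\ne\tilde\beta=\tilde\gamma$.

The equality of residues reads

$$\sum_n[s]_n\,\Delta_n=0,\qquad\Delta_n=\sum_{j+k=n}\big(H_{jk}-\tilde H_{jk}\big).$$

The sum is finite. By (a) and (b), each $\Delta_n$ agrees on $\Theta\setminus\{0\}$ with an almost periodic function. If $n$ were the largest index with $\Delta_n\not\equiv0$, division by $[s]_n$ would give $\Delta_n\to0$, which is impossible. So all $\Delta_n$ vanish.

Now $j+k=N$ and $j\beta+k\gamma=N\beta$ force $k=0$. No term of $\tilde\mu$ with $j+k=N$ lives on our line, because $\tilde\beta=\tilde\gamma\neq\beta$. Hence $H_{N0}=\Delta_N=0$ for all large $N$. By almost periodicity this also holds at $\theta=0$. Then $\Sigma=0$, contradicting (4.3).

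*Step 2: $\Sigma=\tilde\Sigma$.* Both measures are now non-resonant. The relation (4.5) at which we aim is symmetric in them. After interchanging and reflecting them, we may therefore assume that $\beta$ is the smallest of $\beta,\gamma,\tilde\beta,\tilde\gamma$.

Every term on the line $\operatorname{Re}\omega=N\beta$ then has $j+k\le N$. Divide (3.7) by $[s]_N$ and let $\theta\to\infty$ in $\Theta$. The terms with $j+k<N$ tend to zero.

A term with $j+k=N$ and $j,k\ge1$ can occur only for a measure whose two exponents both equal $\beta$. That measure is incommensurate, so the term tends to zero by (c). Similarly, $H_{0N}$ can occur only if $\gamma=\beta$. In that case $\Theta\cap\Lambda'=\{0\}$, so $H_{0N}$ vanishes by (a). We are left with

$$H_{N0}=\tilde H_{N0}+\tilde H_{0N}+o(1).\tag{4.4}$$

The first term on the right vanishes unless $\tilde\beta=\beta$ and $\Theta\subset\tilde\Lambda$. The second vanishes unless $\tilde\gamma=\beta$ and $\Theta\subset\tilde\Lambda'$. These two conditions do not depend on $N$. They cannot both hold, since $\tilde\mu$ is non-resonant. They cannot both fail, since (4.4) would then give $\Sigma=0$.

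After reflecting $\tilde\mu$ if necessary, only the first condition holds. The almost periodic function $H_{N0}-\tilde H_{N0}$ tends to zero along $\Theta$, so it vanishes there. By (4.2), $\Sigma=\tilde\Sigma$.

*Step 3: the two graphs share an arc.* By (4.3), $\Sigma$ and $\tilde\Sigma$ have the same top height $Y$. Choose $\delta$ so that (4.3) holds for both. Let $\zeta$ be one of the dilates of $\xi$ in (4.3), and let $I\subset(p_m,1)$ be an interval on which $u^{-\beta}\zeta(u)>Y-\delta$.

On the band, $\sigma[\zeta]$ is dominated by a multiple of $\tilde\Sigma$, which is carried there by finitely many wrapped graphs. Unwrapping the graph of a dilate $\tilde\zeta$ produces the functions $e^{-nh\beta}\tilde\zeta(e^{nh}u)$, $n\in\mathbb Z$. Only finitely many of them are distinct, because $\ln\tilde p_{\tilde m}$ is a multiple of $h$. Hence there are dilates $\tilde\zeta_1,\dots,\tilde\zeta_L$ of $\tilde\xi$ with

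$$\zeta(u)\in\{\tilde\zeta_1(u),\dots,\tilde\zeta_L(u)\}\qquad\text{for almost all }u\in I.$$

Remove from $I$ the countably many jump points of these functions. On the remaining set they are continuous, so the sets $\{\zeta=\tilde\zeta_k\}$ are relatively closed and cover it. One of these finitely many sets has nonempty relative interior. Thus $\xi(u)=c\,\tilde\xi(c'u)$ on an interval, outside a countable set.

By the scaling relations of $\xi$ and $\tilde\xi$, we may change the interval and the constants so that both arguments are smaller than $1$. This means that

$$X\circ\phi=\psi\circ\tilde X\tag{4.5}$$

on an open interval $\tilde I\subset(0,1)$, outside a countable set, where $\phi$ and $\psi$ are increasing affine maps.

Choose a cylinder $\tilde f_w\tilde K$ which corresponds under $\tilde X$ to an interval $[v_0,v_1]\subset\tilde I$. The function $\tilde X$ jumps at $v_0$ and $v_1$, so $X$ jumps at $\phi(v_0)$ and $\phi(v_1)$. Let $J$ have its endpoints in these two gaps of $K$. By (4.5), $\mu(\cdot|J)$ is the image of $\tilde\mu$ under the similarity $\psi\circ\tilde f_w$. This completes the proof. ∎

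### D. Two examples

*Non-resonance cannot be dropped.* Let $\mu$ be the law of a decimal fraction whose digits are independent and uniform on $\{0,1,3\}$. Obtain $\tilde\mu$ by replacing each digit $d$ in an even place by $3-d$. Both are resonant Cantor measures, with three and nine pieces respectively. The construction is a self-similar version of the interleaving which Acharya et al. [16] use to produce strings with equal substring compositions.

Write $u$ and $v$ in base three. In every even place replace their pair of digits $(j,j')$ by $(2-j',2-j)$. This map preserves Lebesgue measure and the difference $v-u$. It turns the increment of $X$ at the old pair into the increment of $\tilde X$ at the new one. By (A.1), the two averaged partition functions agree at every scale, so the measures are Rényi equivalent.

Both supports have short gaps of length $\frac23 10^{-n}$ and long gaps of length $\frac53 10^{-n}$. A similarity of $\tilde K$ onto a segment of $K$ must therefore have a power of ten as its ratio. Each short gap has exactly one long gap of the same level at distance $\frac1310^{-n}$. In $K$ this partner is always on the right, while in $\tilde K$ its side alternates with $n$. So no such similarity exists.

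*Segments cannot be avoided.* Let $\mu$ have independent decimal digits, taken from $(0,2,9)$ in odd places and from $(0,3,9)$ in even places, always with probabilities $(\frac12,\frac13,\frac16)$. Let $\tilde\mu$ have the two digit sets interchanged. Both are non-resonant Cantor measures with nine pieces.

The measure $\tilde\mu$ is the segment of $\mu$ with first digit $0$, magnified tenfold, and this segment satisfies (4.1). The measures are thus Rényi equivalent. They are not similar, since both supports have diameter $1$ while their largest gaps are $0.6$ and $0.5$.

## V. Final remarks

For a density, the finite part of Rényi's entropy retains only the distribution of values. For a non-resonant Cantor measure, it determines, together with $\tau$, the local geometry. The integer orders $2,3,\dots$ suffice, so the data consist of the small-box asymptotics of the probability that $\alpha$ independent samples share a box.

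Negative orders do play a role, as anticipated in [1], but they enter through the proof and need not be measured. We do not claim that the continued function is the mesh entropy at those orders. Nor does the argument give a stability estimate.

Two cases remain open. The first is the resonant one, which includes mirror-symmetric constructions. Our counterexample there has a linear $\tau$, and we do not know one with $a_-<a_+$. The second is that of cascades with touching pieces, where the expansion around a gap is unavailable.

## Appendix A

Here we prove the assertions of Section II B. The renewal argument is standard, cf. [10–12]. The treatment of the mesh position combines a mean square estimate with renewal, an idea used by Li and Sahlsten for Fourier transforms [17].

Fix $\alpha>1$, so that $s<0$. Put $\lambda_w=-\ln r_w$ and $b_w=f_w(0)$, and define

$$U(t,y)=e^{-st}\sum_k\mu\big(e^{-t}[k+y,k+y+1)\big)^\alpha,\qquad\bar U(t)=\int_0^1U(t,y)\,dy .$$

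The function $U$ is positive, continuous and $1$-periodic in $y$. The integrand in (2.2) is $U(t,0)$.

For an interval $I$, the number $\mu(I)^\alpha$ is the integral of $\alpha(\alpha-1)(v-u)^{\alpha-2}$ over the pairs $u<v$ with $X(u),X(v)\in I$. Two points at distance $L$ share a box for a fraction $(1-e^tL)_+$ of the mesh positions. Therefore

$$\bar U(t)=\alpha(\alpha-1)e^{-st}\iint_{u<v}(v-u)^{\alpha-2}\big(1-e^t(X(v)-X(u))\big)_+\,du\,dv .\tag{A.1}$$

Pairs within the $i$th piece contribute $\pi_i\bar U(t-\lambda_i)$. The contribution $z(t)$ of $D$ is continuous, is at most $e^{-st}$, and vanishes for large $t$. Since $\bar U(t)\to0$ as $t\to-\infty$, iteration gives $\bar U(t)=\sum_w\pi_wz(t-\lambda_w)$.

By the renewal theorem [18, Chapter XI], $\bar U$ has Cesàro limit $\chi^{-1}\int z$. This is an ordinary limit if some $\lambda_i/\lambda_j$ is irrational. Its value is (2.3), because

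$$\int_{-\infty}^\infty e^{-st}(1-e^tL)_+\,dt=\frac{L^s}{s(s-1)} .$$

It remains to control $V(t)=\sup_y|U(t,y)-\bar U(t)|$. Choose $t_0$ with $e^{-t_0}<\min g_i$. For $t\ge t_0$ no box meets two pieces, so

$$U(t,y)=\sum_i\pi_i\,U(t-\lambda_i,\,y-b_ie^t).\tag{A.2}$$

For $T\ge t_0$, let $W_T$ be the set of words at which $\lambda_w$ first exceeds $T-t_0$. Iterating (A.2), we get for $T\le t\le T+1$

$$U(t,y)=\sum_{w\in W_T}\pi_w\,U(t-\lambda_w,\,y-b_we^t).$$

The weights sum to one, and the arguments $t-\lambda_w$ lie in a fixed compact interval. Hence, for $t\ge t_0$, the function $U$ lies between positive constants and is equicontinuous in $y$.

Let $\hat U_k(t)$, $k\ne0$, be a Fourier coefficient of $U$ in $y$. Then

$$\int_T^{T+1}|\hat U_k|^2dt=\sum_{w,w'\in W_T}\pi_w\pi_{w'}\int_0^1A_{ww'}(x)\,e^{-2\pi\mathrm ik(b_w-b_{w'})e^{T}e^x}\,dx,$$

where the amplitudes $A_{ww'}$ lie in a fixed compact subset of $C[0,1]$.

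Fix $n$. If $w$ and $w'$ differ within their first $n$ letters, then $|b_w-b_{w'}|$ stays bounded away from zero as $T\to\infty$. The corresponding integrals tend to zero uniformly, by the Riemann–Lebesgue lemma. The other pairs have total weight $(\sum\pi_i^2)^n$, which is arbitrarily small. So the left side tends to zero. By equicontinuity, Fejér means approximate $U(t,\cdot)$ uniformly in $t$, and we conclude that

$$\int_T^{T+1}V(t)\,dt\to0\qquad(T\to\infty).\tag{A.3}$$

Thus $U(t,0)$ and $\bar U(t)$ have the same Cesàro limit.

Finally, suppose that some $\lambda_i/\lambda_j$ is irrational. By (A.2), $V(t)\le\sum\pi_iV(t-\lambda_i)$ for $t\geq t_0$. Iterate this until the argument falls below $T$. As $t\to\infty$, the overshoot converges in law to a distribution on $[0,\max\lambda_i]$ with density at most $1/\chi$ [18]. Since $V$ is continuous,

$$\limsup_{t\to\infty}V(t)\le\frac1\chi\int_{T-\max\lambda_i}^TV(t)\,dt .$$

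By (A.3), $V(t)\to0$, and so $U(t,0)$ converges.

## Appendix B

This appendix supplies the proofs for Section III B. We begin with an estimate. For fixed $x,x'>0$,

$$|\mathrm B(x+\mathrm i\theta,x'+\mathrm i\theta')|\le c\,(1+|\theta|+|\theta'|)^{-\min(x,x',1/2)}.\tag{B.1}$$

Indeed, Stirling's formula gives $|\Gamma(x+\mathrm i\theta)|\asymp(1+|\theta|)^{x-1/2}e^{-\pi|\theta|/2}$. Assume by symmetry that $|\theta|\ge|\theta'|$. If $|\theta+\theta'|\ge|\theta|/2$, the left side is at most $c(1+|\theta|)^{-x'}(1+|\theta'|)^{x'-1/2}$. Otherwise it is at most a power of $1+|\theta|$ times $e^{-\pi|\theta|/4}$. Both bounds imply (B.1).

The Fourier series of $\xi_i^j$ and $\eta_i^k$ converge in $L^2(0,t)$, so they may be convolved term by term. Since $u^z*u^{z'}=\mathrm B(z+1,z'+1)\,t^{1+z+z'}$, this gives (3.4) and (3.5). By (3.3) and (B.1), the terms of (3.5) are at most $c(1+|\theta|)^{-5/4}(1+|\theta'|)^{-5/4}$. Hence $\sum_\omega|M_{ijk}(\omega)|<\infty$.

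Put $t=v-u$ in (2.4) and write $E(\alpha,s)=\int_0^1t^{\alpha-2}e(t,s)\,dt$. For $t<\min p_i$, a pair in $D$ straddles exactly one of the gaps $g_i$, so

$$e(t,s)=\sum_i\int_0^t\big(g_i+\xi_i(u)+\eta_i(t-u)\big)^s\,du .$$

Let $\kappa=\min(\beta,\gamma)$. Taylor's formula gives, for every $n\ge1$ and $0<t<1$,

$$e(t,s)=\sum_{j+k<n}\frac{[s]_{j+k}}{j!\,k!}\sum_ig_i^{\,s-j-k}(\xi_i^j*\eta_i^k)(t)+O(t^{1+n\kappa}).$$

The remainder is entire in $s$, and its bound is locally uniform in $s$. Integration yields

$$E(\alpha,s)=\sum_{j+k<n}\frac{[s]_{j+k}}{j!\,k!}\sum_ig_i^{\,s-j-k}\sum_\omega\frac{M_{ijk}(\omega)}{\alpha+\omega}+E_n(\alpha,s),\tag{B.2}$$

where $E_n$ is holomorphic for $\operatorname{Re}\alpha>-n\kappa$ and all $s$.

The formulas for different $n$ are compatible, because the integrals of the additional terms converge in the common half-plane. Setting $s=s(\alpha)$ and dividing by $\chi(\alpha)$ therefore extends $R$ to $\Omega$ minus the vertical lines.

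Take a small disc, with closure in $\Omega$, which meets only one of these lines. The poles outside the disc contribute a function holomorphic in it. For the poles inside, replace each holomorphic numerator by its value at the pole. The difference quotients are uniformly bounded multiples of the summable $M_{ijk}(\omega)$, so this changes the sum by a holomorphic function. In the disc we thus have

$$R(\alpha)=\text{holomorphic}+\sum_n\frac{\varrho_n}{\alpha-\alpha_n},\qquad\sum_n|\varrho_n|<\infty,\tag{B.3}$$

with distinct $\alpha_n$ and with $\varrho_n$ given by the right side of (3.6).

For $\alpha$ on the line we have $|\delta/(\alpha+\delta-\alpha_n)|\le1$. By dominated convergence, $\delta R(\alpha+\delta)$ tends to $\varrho_n$ if $\alpha=\alpha_n$, and to zero at the other points of the line. This proves (3.6).

Now let $\mu$ and $\tilde\mu$ be Rényi equivalent. Their lines form a locally finite family which cuts $\Omega$ into connected strips, and $R-\tilde R$ has the form (B.3) near each line. Suppose that $R-\tilde R$ vanishes on the strip to the right of a line. Residues are computed from the right, so all its residues on that line vanish. By (B.3) it is then holomorphic across the line, and it vanishes on the next strip as well. Starting from (3.2), induction proves the continuation principle.

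## Appendix C

Here we deduce Theorem 3 from Theorem 2. We use the following theorem of Ax [19].

*If $y_1,\dots,y_d$ are analytic functions of one variable, no nontrivial rational combination of which is constant, then $\mathbb C(y_1,\dots,y_d,e^{y_1},\dots,e^{y_d})$ has transcendence degree at least $d+1$ over $\mathbb C$.*

The hypotheses of Theorem 3 make $\mu$ non-resonant. After reflecting $\tilde\mu$ if necessary, an increasing similarity $\psi$ therefore maps it onto a segment of $\mu$. Let $f_wK$ be the leftmost of the cylinders making up this segment. For large $k$, the set $\psi\tilde f_1^k\tilde K$ is an initial part of $f_wK$ which ends at a gap. Hence $\tilde\mu$ is also similar to a segment $\mu(\cdot|J)$ with $x_-\in J$.

Applying $f_1^{-1}$ as long as $J\cap K\subset f_1K$, we arrange that $f_1K\subsetneq J\cap K$. By (2.5), condition (4.1) holds for this $J$ and the corresponding ratio $\rho$.

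Let there be $d\ge2$ distinct pairs $(p_i,r_i)$. Denote them by $(p_{(k)},r_{(k)})$, with multiplicities $m_k$, where $k=1$ belongs to the first piece. Give probability $x_k$ to every piece of the $k$th kind, with $x$ in the open simplex $\sum m_kx_k=1$. The resulting Cantor measure assigns to $J$ a mass $Q(x)$. This is a polynomial, and on the simplex

$$x_1<Q(x)\le1 .\tag{C.1}$$

Put

$$y_k=\alpha\ln p_{(k)}+s(\alpha)\ln r_{(k)},\qquad y_0=\alpha\ln\mu(J)-s(\alpha)\ln\rho .$$

Condition (4.1) reads $Q(e^{y_1},\dots,e^{y_d})=e^{y_0}$. Also $\sum m_ke^{y_k}=1$. So all $y_k$ and $e^{y_k}$, $0\le k\le d$, lie in the field

$$\mathbb C\big(\alpha,s,e^{y_1},\dots,e^{y_{d-1}}\big),$$

whose transcendence degree is at most $d+1$.

Since $a_-<a_+$, the function $s$ is not affine, and $1,\alpha,s$ are linearly independent. By hypothesis, then, no nontrivial rational combination of $y_1,\dots,y_d$ is constant. Ax's theorem for these $d$ functions shows that $e^{y_1},\dots,e^{y_{d-1}}$ are algebraically independent.

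Ax's theorem for $y_0,\dots,y_d$ shows that some nontrivial rational combination of them is constant. That constant is zero, and the combination involves $y_0$. Therefore

$$Q^{n_0}=x_1^{n_1}\cdots x_d^{n_d}$$

along the curve $x_k=e^{y_k}$, with integers $n_k$ and $n_0\ge1$. By algebraic independence the identity holds on the whole simplex.

Fix $k\ge2$ and let $x_k\to0$ while the other coordinates stay away from zero. By (C.1), $n_k=0$. Thus $Q=x_1^{n_1/n_0}$, and (C.1) gives $0\le n_1/n_0<1$. Since $Q$ is a polynomial, $n_1=0$ and $Q\equiv1$.

Hence $J\supset K$, and (4.1) gives $\rho=1$. The similarity between $\mu$ and $\tilde\mu$ is an isometry, as claimed. ∎
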